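# Tail Convergence of Operator Splitting on Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the rate at which the splitting conic solver SCS converges on large random linear programs. Without restarting, averaging or momentum, its $k$th iterate is within $O(1/k)$ of the solution and has residuals $O(k^{-3/2})$. The constants do not depend on the size of the problem. Tolerance $\epsilon$ is therefore reached in $O(\epsilon^{-2/3})$ iterations, against $O(\epsilon^{-2})$ in the worst case.

When there are twice as many constraints as variables and the free variable carries no weight, we compute the large-size limit of the iteration and show that neither exponent can be improved. We also show that the only possible limit of $k^{3/2}$ times the residual is $2\pi/\sqrt{3\alpha^3(2-\alpha)}$, where $\alpha$ is the relaxation parameter. This is smallest at $\alpha=3/2$, the value long recommended on empirical grounds. We do not prove that this last limit exists.

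## 1 Introduction

This paper is about the speed of SCS, the method of O'Donoghue, Chu, Parikh and Boyd [1], which applies the alternating direction method of multipliers (ADMM) to the homogeneous self-dual embedding [2] of a cone program. Three observations in [1] are left without a quantitative explanation. A few hundred iterations give modest accuracy, almost regardless of problem size. Further accuracy comes slowly. Relaxation parameters near $1.5$ work well, as had been reported earlier [3]. We study all three on linear programs drawn from the random generator of [1, Sect. 6.6].

Each step of ADMM decreases the squared distance to a solution by two terms. One is the squared residual, on which the usual analysis rests. The other comes from the constraints that the iterate misclassifies as active or inactive, and is usually discarded. At distance $\sigma$ from the solution of a random problem, one expects a fraction $\sigma$ of the constraints to be misclassified, and the second term to have order $\sigma^3$. That would give $\sigma=O(1/k)$. The term can vanish at individual points, so this is not a proof. We show that the total decrease has this order on average along the trajectory.

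In the worst case the residual of ADMM is $O(k^{-1/2})$ [4], and the exponent is sharp [5]. On a fixed linear program convergence is eventually linear [6], with constants that depend on the instance. For the primal-dual hybrid gradient method (PDHG), Lu and Yang [7] distinguish a slow stage, before the active set is identified, from a linear stage after it. Our results describe the slow stage. Restarts are known to accelerate these methods [8]; we analyze the iteration without them.

The random model is a version of Todd's [9], which has been used to analyze interior-point methods [10]. The closest earlier result is due to Xiong [11]. On Gaussian instances with $m$ inequalities, he shows that restarted PDHG finds the optimal basis in $\tilde O(m^{2.5})$ iterations, for a fixed failure probability, and then converges linearly. Dimension-free average-case rates are known for quadratic minimization [12], where the iteration is linear and a spectral density determines the answer. The rates found here come from the nonlinearity of the projection.

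We borrow several tools. Conditioning a random matrix on the products computed so far is the method of Bolthausen [13] and Bayati and Montanari [14], extended to rotation-invariant matrices in [15]. Adding a cross term to a Lyapunov function is the device of hypocoercivity [16]. One lower bound adapts the argument of Celentano, Montanari and Wu [17]. Our constant arises from a marginal stability condition, as does the threshold in the spin glass dynamics of Cugliandolo and Kurchan [18].

**Outline.** Section 2 describes the model, the algorithm and the results. Section 3 proves the upper bounds. Section 4 shows that they are sharp and derives the constant. The appendix proves a decomposition of the data matrix.

## 2 Setting and Results

### 2.1 Random Linear Programs

We consider the pair

$$
\begin{array}{llcll}
\text{minimize} & c^Tx &\qquad& \text{maximize} & -b^Ty\\
\text{s.t.} & Ax+s=b,\ s\ge0, && \text{s.t.} & A^Ty+c=0,\ y\ge 0,
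\end{array}
$$

with $A\in\mathbb R^{m\times n}$. The ratio $\delta=(m-n)/n>0$ is held fixed as $n\to\infty$.

The entries of $A$ and of $x^\star\in\mathbb R^n$ are independent $\mathcal N(0,1/n)$. Independently, $z^\star\sim\mathcal N(0,I_m/m)$ is conditioned to be positive on $N=\{1,\dots,n\}$ and negative on the complement $B$. With $a_\pm=\max(\pm a,0)$, we set

$$
y^\star=z^\star_+,\qquad s^\star=z^\star_-,\qquad b=Ax^\star+s^\star,\qquad c=-A^Ty^\star .
$$

This is the generator of [1], conditioned on having exactly $n$ active constraints. Almost surely $(x^\star,s^\star,y^\star)$ is the unique solution.

### 2.2 The Algorithm

The embedding asks for $u=(x,y,\tau)\in\mathcal C=\mathbb R^n\times\mathbb R^m_+\times\mathbb R_+$ and $v=(0,s,\kappa)\in\mathcal C^*$ with $v=Qu$. Let

$$
Q=\begin{bmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{bmatrix},\qquad W=\mathbf{diag}(\rho I_n,I_m,1),\qquad \|z\|_W^2=z^TWz ,
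$$

where $\rho\ge0$. For $\alpha\in(0,2)$, and with $z^k=u^k-v^k$, the iteration is

$$
\begin{aligned}
\tilde u^{k+1}&=(W+Q)^{-1}(Wu^k+v^k),\\
z^{k+1}&=z^k+\alpha(\tilde u^{k+1}-u^k),\\
u^{k+1}&=\Pi_{\mathcal C}(z^{k+1}),\qquad v^{k+1}=u^{k+1}-z^{k+1}.
\end{aligned}\tag{1}
$$

It starts from $\tau^0=\kappa^0=1$, with all other entries zero. For $\rho=1$ this is the relaxed method of [1]. Other positive values correspond to the column scaling $E=\rho^{-1/2}I$ of [1, Sect. 5], and $\rho=0$ is the limiting case.

**Notation.** Subscripts $x,y,\tau$ denote the blocks of a vector. Let

$$
e^k=\tilde u^{k+1}-u^k=(W+Q)^{-1}(v^k-Qu^k),\qquad r_k=\|e^k\|_W .
$$

So $r_k$ measures the violation of $v=Qu$, in a seminorm that does not involve $\alpha$. When $\tau^k>0$, the candidate solution is $(\hat x^k,\hat s^k,\hat y^k)=(\tilde x^{k+1},s^k,y^k)/\tau^k$, and we define

$$
\mathrm{err}_k=\|(\hat s^k,\hat y^k)-(s^\star,y^\star)\|,\qquad \mathrm{res}_k=r_k/\tau^k .
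$$

(For $\rho>0$, using $x^k$ in place of $\tilde x^{k+1}$ changes $\hat x^k$ by $O(\mathrm{res}_k)$.)

Constants $C$, and those in $O(\cdot)$, depend only on $\delta,\rho,\alpha$. *With high probability* means with probability tending to one as $n\to\infty$.

### 2.3 Main Results

**Theorem 1.** *Fix $\delta>0$, $\rho\ge0$ and $\alpha\in(0,2)$. With high probability, for all $k$ with $C\le k\le n^{1/9}$, we have $\tau^k\ge1/C$ and*

$$
\mathrm{err}_k+\|\hat x^k-x^\star\|\le \frac Ck,\qquad \mathrm{res}_k\le\frac C{k^{3/2}} .
$$

*The primal residual, dual residual and duality gap of the candidate are also at most $Ck^{-3/2}$ in magnitude.*

In particular, for any fixed tolerance $\epsilon$, the optimality test of [1, Sect. 3.5] is met within $O(\epsilon^{-2/3})$ iterations, with high probability.

For the second result, let

$$
\gamma(\alpha)=\frac{2\pi}{\sqrt{3\alpha^3(2-\alpha)}} .
$$

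**Theorem 2.** *Let $m=2n$, $\rho=0$ and $\alpha\in(0,2)$. For each $k\ge C$, $\mathrm{err}_k$ and $\mathrm{res}_k$ converge in probability as $n\to\infty$ to numbers $\overline{\mathrm{err}}_k$ and $\overline{\mathrm{res}}_k$. These satisfy*

$$
\frac{3\pi}{\sqrt2\,\alpha}\le\liminf_{k\to\infty}k\,\overline{\mathrm{err}}_k\le\limsup_{k\to\infty}k\,\overline{\mathrm{err}}_k\le\frac{3\pi}{\alpha},\tag{2}
$$

$$
\limsup_{K\to\infty}\frac1{\log K}\sum_{C\le k\le K}\frac{(k^{3/2}\,\overline{\mathrm{res}}_k)^2}{k}\ \le\ \gamma(\alpha)^2\ \le\ \limsup_{k\to\infty}\,(k^{3/2}\,\overline{\mathrm{res}}_k)^2 .\tag{3}
$$

Thus neither exponent in Theorem 1 can be improved, and if $k^{3/2}\,\overline{\mathrm{res}}_k$ converges, its limit is $\gamma(\alpha)$. The unique minimizer of $\gamma$ is $\alpha=3/2$, where $\gamma=8\pi/9$. As an illustration, $\gamma(3/2)k^{-3/2}$ equals $10^{-3}$, the default tolerance in [1], at $k\approx200$.

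### 2.4 Basic Identities

With high probability the singular values of $A$ lie in $[1/C,C]$ and $x^\star,z^\star$ are bounded [19]. We work on this event.

The matrix $(W+Q)^{-1}$ is then bounded. Indeed, if $(W+Q)e=w$, then $\|e\|_W^2=e^Tw$, and the second block row gives $\|e_x\|\le C(\|e\|_W+\|w\|)$. Together these give $\|e\|\le C\|w\|$.

**Energy identity.** For any $z$, let $u=\Pi_{\mathcal C}(z)$, $v=u-z$, $e=(W+Q)^{-1}(v-Qu)$ and $z^+=z+\alpha e$. For any two points $z,z'$,

$$
\|z^+-z'^+\|_W^2=\|z-z'\|_W^2-2\alpha(u^Tv'+u'^Tv)-\alpha(2-\alpha)\|e-e'\|_W^2 .\tag{4}
$$

*Proof.* Let bars denote differences, as in $\bar u=u-u'$. We have $Q(\bar u+\bar e)=\bar v-W\bar e$, so $(\bar u+\bar e)^T(\bar v-W\bar e)=0$ by skew symmetry. Since $W\bar v=\bar v$, this reads $\bar z^TW\bar e=\bar u^T\bar v-\|\bar e\|_W^2$. Now expand $\|\bar z+\alpha\bar e\|_W^2$ and use $u^Tv=u'^Tv'=0$. ∎

The iteration is therefore nonexpansive. So $\|z^k\|_W$ and $\tilde u^k$ are bounded, and $r_k$ is nonincreasing for $k\ge1$.

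**Distance to the solution ray.** Let $u^\star=(x^\star,y^\star,1)$, $v^\star=(0,s^\star,0)$ and $f=u^\star-v^\star=(x^\star,z^\star,1)$. Nonnegative multiples of $f$ are fixed points. Define

$$
t_k=\frac{f^TWz^k}{\|f\|_W^2},\qquad E_k=\|z^k-t_kf\|_W^2,\qquad \Gamma_k=s^{\star T}y^k+y^{\star T}s^k+\kappa^k\ge0 .
$$

Since $Wf=(W+Q)^Tu^\star$, we have $f^TWe^k=\Gamma_k$. Also $t_0=0$ and $\Gamma_0=1$. Using (4) with $z'=t_kf$, we obtain, for $k\ge1$,

$$
t_{k+1}-t_k=\frac{\alpha\Gamma_k}{\|f\|_W^2},\qquad t_k\ge \frac1C,\qquad E_{k+1}\le E_k-\frac{\Gamma_k+r_k^2}{C}.\tag{5}
$$

## 3 Convergence Rate

In this section we prove Theorem 1. We show that $\Gamma_k+r_k^2$ dominates $E_k^{3/2}$, up to a telescoping term and a small error.

Fix $1\le k\le n^{1/9}$. We drop the index $k$, write $\Delta$ for the change from step $k$ to step $k+1$, and let $h=n^{-1/3}$.

### 3.1 Residual Equations

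Define the errors

$$
\xi=\tilde x^{k+1}-\tilde\tau^{k+1}x^\star,\qquad \eta=y-\tau y^\star,\qquad d=z-z_\tau f,
$$

and the residuals $p=A\xi+s-\tau s^\star$ and $q=A^T\eta$. The first two block rows of $Q\tilde u^{k+1}=v-We$ give

$$
p=e_y+s^\star e_\tau,\qquad q=-\rho e_x-A^Te_y-ce_\tau .
$$

In particular $p,q=O(r)$. Since $\Delta z=\alpha e$, we can rewrite these as

$$
\alpha p=\Delta d_y+y^\star\Delta z_\tau,\qquad -\alpha q=\Delta(\rho d_x+A^Td_y)+(\rho x^\star-A^Ts^\star)\Delta z_\tau .\tag{6}
$$

The definitions, with $z_\tau=\tau-\kappa$, also give

$$
\sqrt\rho\,d_x=\sqrt\rho\,\xi+O(r+\kappa),\qquad d_y=\eta+A\xi+O(r+\kappa).\tag{7}
$$

Finally, $E\le\|d\|_W^2\le CE$, because $|z_\tau-t_k|\le\sqrt E$.

### 3.2 Gaussian Decomposition

The iterates depend on $A$, so $A\xi$ is not a Gaussian vector. It does split into a Gaussian part and a correction caused by products with $A^T$.

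We prove in the appendix that there are random subspaces $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$, and matrices $G=G\Pi_{\mathcal X}\in\mathbb R^{m\times n}$ and $H\in\mathbb R^{n\times m}$, for which the following hold with high probability. Subscripts $N,B$ select rows of $A$ and $G$, and columns of $H$.

**(a)** For all $k\le n^{1/9}$, $\xi$ is within $h$ of $\mathcal X$, and $\eta$, $(0,A_B\xi)$ and $s^\star$ are within $h$ of $\mathcal Y$.

**(b)** For bounded $x\in\mathcal X$ and $y\in\mathcal Y$,

$$
Ax=Gx+H^Tx+O(h),\qquad A^Ty=G^Ty+Hy+O(h).
$$

**(c)** Up to $O(h)$ in operator norm, $G_N^TG_N=\Pi_{\mathcal X}$, $G_B^TG_B=\delta\Pi_{\mathcal X}$ and $H^TH=\Pi_{\mathcal Y}$. The vectors $G^Ty^\star$, $G^Ts^\star$ and $H^Tx^\star$ are $O(h)$.

**(d)** For $I\in\{N,B\}$, let $\psi_I(x,\lambda)=\|(G_Ix-\lambda|z_I^\star|)_+\|^2$. For each fixed $\lambda>0$, uniformly over bounded $x\in\mathcal X$,

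$$
\|x\|^3/C_\lambda-C_\lambda h\ \le\ \psi_I(x,\lambda)\ \le\ C\|x\|^3/\lambda+C_\lambda h .
$$

Only $C_\lambda$ depends on $\lambda$.

### 3.3 Bounds at a Single Iterate

Let $\chi=G^T\eta\in\mathcal X$, and define

$$
\Omega=\|A_N\xi\|^2+\|H_B^T\xi\|^2+\|\eta_N-G_N\chi\|^2+\|y_B\|^2 .
$$

**Lower bound.** The constraints $s\ge0$ and $y\ge0$ force $\Omega$ to be large:

$$
\|\xi\|^3+\|\chi\|^3\le C(\Omega+r^2+h).\tag{8}
$$

*Proof.* We have $s_B=\tau s_B^\star-A_B\xi+p_B\ge0$ and $y_N=\tau y_N^\star+\eta_N\ge0$. Let $\lambda_0$ be a constant upper bound on $\tau$. By (b),

$$
\psi_B(\xi,\lambda_0)^{1/2}\le\|H_B^T\xi\|+\|p\|+O(h),\qquad \psi_N(-\chi,\lambda_0)^{1/2}\le\|\eta_N-G_N\chi\| .
$$

The lower bound in (d) now gives (8). ∎

**Upper bound.** The two halves of $\Omega$ satisfy

$$
\|A_N\xi\|^2+\|H_B^T\xi\|^2\le 2(G_N\xi)^Tp_N-2(G_N\xi)^Ts_N+O(h),\tag{9}
$$

$$
\|\eta_N-G_N\chi\|^2+\|y_B\|^2\le 2(H\eta)^Tq+2(G_B\chi)^Ty_B+O(h).\tag{10}
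$$

*Proof.* All relations in this proof hold up to $O(h)$. By (c),

$$
\|H_N^T\xi\|^2+\|H_B^T\xi\|^2\le\|\xi\|^2=\|G_N\xi\|^2 .
$$

Substituting $H_N^T\xi=A_N\xi-G_N\xi$ bounds the left side of (9) by $2(G_N\xi)^TA_N\xi$. Since $A_N\xi=p_N-s_N$, this proves (9).

Next, $\eta_B=y_B$, so $G_N^T\eta_N=\chi-G_B^Ty_B$. Expanding the square shows that the left side of (10) equals

$$
\|\eta\|^2-\|\chi\|^2+2(G_B\chi)^Ty_B .
$$

By (b) and (c), $\chi=q-H\eta$ and $\|H\eta\|=\|\eta\|$. Hence $\|\eta\|^2-\|\chi\|^2=2(H\eta)^Tq-\|q\|^2$, which proves (10). ∎

### 3.4 The Cross Term

The first terms on the right of (9) and (10) are too large to be bounded one step at a time. A positive combination of them telescopes. Let $\mu=\rho+\delta$ and

$$
X=-\mu^{-1}H_N^T(\rho d_x+A^Td_y),\qquad Y=(d_y)_N,\qquad J=X^TY .
$$

Then $|J|\le CE$, and

$$
(G_N\xi)^Tp_N+\mu^{-1}(H\eta)^Tq=\alpha^{-1}\Delta J+O\big(r\sqrt\Omega+r^2+\Gamma+h\big).\tag{11}
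$$

*Proof.* Suppose $w$ is bounded, supported on $B$, and within $h$ of $\mathcal Y$. Then $H_N^THw=O(h)$ by (c), so (b) gives $H_N^TA^Tw=H_N^TG^Tw+O(h)$. Taking $w=s^\star$ gives $H_N^TA^Ts^\star=O(h)$. Taking $w=(0,A_B\xi)$, and using $A_B\xi=G_B\xi+H_B^T\xi+O(h)$, gives

$$
H_N^TA_B^TA_B\xi=\delta H_N^T\xi+O(\sqrt\Omega+h).
$$

By (7), $\rho d_x+A^Td_y=(\rho I+A^TA)\xi+O(r+\kappa)$. We also know that $A_N\xi=O(\sqrt\Omega)$, so $H_N^T\xi=-G_N\xi+O(\sqrt\Omega+h)$. It follows that

$$
X=G_N\xi+O(\sqrt\Omega+r+\kappa+h),\qquad Y=\eta_N+O(\sqrt\Omega+r+\kappa).\tag{12}
$$

Now use (6). The terms containing $\Delta z_\tau$ contribute $O(h)$, because $G^Ty^\star$, $H^Tx^\star$ and $H_N^TA^Ts^\star$ are $O(h)$. Writing $H\eta=H_N\eta_N+H_By_B$, we get

$$
\alpha(G_N\xi)^Tp_N=(G_N\xi)^T\Delta Y+O(h),\qquad \alpha\mu^{-1}(H\eta)^Tq=\eta_N^T\Delta X+O(r\sqrt\Omega+h).
$$

Both $\Delta X$ and $\Delta Y$ are $O(r)$, so $\Delta J=X^T\Delta Y+Y^T\Delta X+O(r^2)$. Together with (12) and $\kappa\le\Gamma$, this proves (11). ∎

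### 3.5 Proof of Theorem 1

It remains to bound the second terms on the right of (9) and (10). Since $s,y\ge0$, for any $\lambda>0$ we have

$$
\begin{aligned}
-(G_N\xi)^Ts_N&\le\lambda y^{\star T}s+\psi_N(-\xi,\lambda)^{1/2}\|s_N\|,\\
(G_B\chi)^Ty_B&\le\lambda s^{\star T}y+\psi_B(\chi,\lambda)^{1/2}\|y_B\| .
\end{aligned}
$$

Here $\|s_N\|+\|y_B\|\le C(\sqrt\Omega+r)$. By (d) and (8), both right sides are at most

$$
C\lambda^{-1/2}(\Omega+r^2)+C_\lambda(\Gamma+h).
$$

Add (9) to $\mu^{-1}$ times (10), and insert (11). For a large constant $\lambda$, the term $C\lambda^{-1/2}\Omega$ can be absorbed on the left. The term $r\sqrt\Omega$ is handled by Young's inequality. Thus, for some constant $C_1>0$,

$$
\Omega\le C_1\Delta J+C(\Gamma+r^2+h).
$$

By (7) and $H\eta=q-\chi+O(h)$, we have $\sqrt E\le C(\|\xi\|+\|\chi\|+r+\kappa+h)$. So (8) gives, for some constant $C_2>0$,

$$
E_k^{3/2}\le C_2(J_{k+1}-J_k)+C(\Gamma_k+r_k^2+h).\tag{13}
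$$

**Lyapunov function.** Let $L_k=\Lambda E_k-C_2J_k$, with $\Lambda$ a large constant. Then $E_k\le L_k\le CE_k$. Since $h\le k^{-3}$, (5) and (13) give

$$
L_{k+1}\le L_k-L_k^{3/2}/C+Ck^{-3}.
$$

By induction, $L_k\le M/k^2$ for a large constant $M$. (In the inductive step, treat the cases $L_k\le M/(2k^2)$ and $L_k>M/(2k^2)$ separately.) As $r_k$ is nonincreasing, summing (5) from $\lfloor k/2\rfloor$ to $k$ gives $kr_k^2\le CE_{\lfloor k/2\rfloor}$. We conclude that

$$
E_k\le Ck^{-2},\qquad r_k\le Ck^{-3/2}.\tag{14}
$$

**The candidate solution.** For $k\ge C$ we have $z_\tau^k\ge t_k-\sqrt{E_k}\ge1/C$. So $\tau^k\ge1/C$ and $\kappa^k=0$, and (14) gives the bounds on $\mathrm{err}_k$ and $\mathrm{res}_k$. The bound on $\hat x^k$ follows from $\|\xi\|\le C\|A\xi\|\le C(\sqrt{E_k}+r_k)$. Finally,

$$
v^k-Q(\tilde x^{k+1},y^k,\tau^k)=We^k+Q(0,e_y^k,e_\tau^k)=O(r_k).
$$

Up to sign, the blocks of the left side are $\tau^k$ times the dual residual, the primal residual and the gap. ∎

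## 4 Sharpness and the Relaxation Parameter

In this section we prove Theorem 2. Throughout, $m=2n$, $\rho=0$ and $\theta=\alpha/2$.

### 4.1 The Limiting Iteration

Let $R=I-2\Pi_{\mathrm{range}(A)}$, a uniformly random reflection with trace zero. Write $\tilde u^{k+1}=(\tilde x,\tilde y,\tilde\tau)$ and $Q\tilde u^{k+1}=(0,\tilde s,\tilde\kappa)$.

The vector $\tilde s-\tilde\tau s^\star$ lies in the range of $A$, and $\tilde y-\tilde\tau y^\star$ is orthogonal to that range. Also $\tilde y+\tilde s=|z_y^k|$, and $\tilde\kappa=-s^{\star T}\tilde y-y^{\star T}\tilde s$ by skew symmetry. Hence

$$
\begin{gathered}
\tilde y-\tilde s=\tilde\tau z^\star+R\big(|z_y^k|-\tilde\tau|z^\star|\big),\\
2\tilde\kappa=z^{\star T}(\tilde y-\tilde s)-|z^\star|^T|z_y^k|,\qquad \tilde\tau+\tilde\kappa=\tau^k+\kappa^k .
\end{gathered}\tag{15}
$$

The update is $(z_y^{k+1},z_\tau^{k+1})=(1-\theta)(z_y^k,z_\tau^k)+\theta(\tilde y-\tilde s,\tilde\tau-\tilde\kappa)$.

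This iteration has a Gaussian limit. There are centered jointly Gaussian variables $\zeta,Z^0,Z^1,\dots$, with $\mathbf E\zeta^2=1$ and $Z^0=0$, and numbers $T^k,\tilde\tau_k$, with the following properties.

- For each $k$, the empirical distribution of the rows of $\sqrt m\,(z^\star,z_y^0,\dots,z_y^k)$ converges in probability, with its second moments, to the law of $(\zeta,Z^0,\dots,Z^k)$. Also $z_\tau^k\to T^k$ and $\tilde\tau^{k+1}\to\tilde\tau_k$.
- There is a linear $L^2$ isometry $\mathcal R$ from the span of $|\zeta|,|Z^0|,|Z^1|,\dots$ into a space of centered Gaussian variables independent of $\zeta$, such that

$$
Z^{k+1}=(1-\theta)Z^k+\theta\big(\tilde\tau_k(\zeta-\mathcal R|\zeta|)+\mathcal R|Z^k|\big).\tag{16}
$$

*Proof.* We apply $R$ to $|z^\star|,|z_y^1|,|z_y^2|,\dots$ in turn. Suppose $R$ has been revealed on $\mathcal S=\mathrm{span}\{w_i,Rw_i:i\le j\}$, where each $w_i$ is a unit vector orthogonal to the earlier pairs. The subspace $\mathcal S$ is invariant, and $R$ has trace zero on it. Conditionally, $R$ is therefore a uniformly random reflection with trace zero on $\mathcal S^\perp$.

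So if $w_{j+1}\perp\mathcal S$ is a unit vector determined by the past, we can write $Rw_{j+1}=g_{j+1}+o(1)$, where $g_{j+1}\sim\mathcal N(0,I/m)$ is independent of the past. Here $o(1)$ is in norm and in probability.

We maintain two statements by induction, each up to $o(1)$. First, $z_y^k$ is a fixed linear combination of $z^\star,g_1,\dots,g_j$. Second, each $w_i$ is obtained by applying a fixed even, positively homogeneous Lipschitz function to the rows of $(z^\star,g_1,\dots,g_j)$.

The vector $|z_y^k|$ is then also of the second form. By the law of large numbers and parity, it is asymptotically orthogonal to every $g_i$. Its component in $\mathcal S^\perp$ is thus, up to $o(1)$, its residual after projection on the $w_i$, which is again of the second form. If the norm of this component has a positive limit, we normalize it to get $w_{j+1}$. Otherwise we discard it. In both cases

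$$
R|z_y^k|=\sum_i(w_i^T|z_y^k|)\,g_i+o(1).
$$

The coefficients converge, and they define $\mathcal R|Z^k|$. The same applies to $|z^\star|$ at the first step.

Since $z^{\star T}g_i\to0$, the scalar equations in (15) become $2\tilde\kappa=\tilde\tau-\mathbf E|\zeta Z^k|$ and $\tilde\tau+\tilde\kappa=\tau^k+\kappa^k$. This system is nonsingular, so $\tilde\tau$ and $\tilde\kappa$ converge. This gives (16) and completes the induction. ∎

In particular $\mathrm{err}_k$ and $\mathrm{res}_k$ converge, and (4), (5) and (14) hold in the limit for all $k\ge1$.

### 4.2 Distances Between Iterates

By (5) and (14), $t_k$ increases to a limit $t_\infty>0$, with $t_\infty-t_k=O(k^{-2})$. We divide all iterates by $t_\infty$, which leaves $\overline{\mathrm{err}}_k$ and $\overline{\mathrm{res}}_k$ unchanged.

Let $a_k=\mathbf E\,\zeta Z^k$, so that $(a_k+T^k)/2=t_k=1-O(k^{-2})$. For large $k$,

$$
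a_{k+1}-a_k=\theta(\tilde\tau_k-a_k),\qquad T^{k+1}-T^k=\alpha(\tilde\tau_k-T^k).
$$

Both increments are $O(r_k)$, so $a_k-T^k=O(k^{-3/2})$. Hence $a_k$, $T^k$ and the $L^2$ norm of $Z^k$ are all $1+O(k^{-3/2})$.

For centered jointly Gaussian variables $Z,Z'$ at angle $\omega$ in $L^2$, integration in polar coordinates gives

$$
\mathbf E(ZZ')_-=\frac{\|Z\|\|Z'\|}{\pi}(\sin\omega-\omega\cos\omega)=\|Z\|\|Z'\|\Big(\frac{\omega^3}{3\pi}+O(\omega^5)\Big).\tag{17}
$$

This evaluates the term $u^Tv'+u'^Tv$ in (4). To state the result, let $\beta=2\alpha/(3\pi)$ and $\nu=(2-\alpha)/\alpha$, and define, in $L^2\times\mathbb R$,

$$
w^k=\beta(Z^k-\zeta,\,T^k-1),\qquad \Delta^k=w^{k+1}-w^k,\qquad \sigma_k=\|w^k\|,\qquad D_{jk}=\|w^j-w^k\|^2 .
$$

We set $w^\infty=\Delta^\infty=0$, so that $D_{j\infty}=\sigma_j^2$. The angle between $Z^j$ and $Z^k$ is $D_{jk}^{1/2}/\beta+O(j^{-3/2})$ for $j\le k\le\infty$, with $Z^\infty=\zeta$. So (4) becomes

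$$
D_{j+1,k+1}-D_{jk}=-D_{jk}^{3/2}-\nu\|\Delta^j-\Delta^k\|^2+O(j^{-7/2}),\qquad j\le k\le\infty.\tag{18}
$$

The sequences $\sigma_k=O(1/k)$ and $\|\Delta^k\|=O(k^{-3/2})$ are nonincreasing. Let $\phi_k=2\nu k^3\|\Delta^k\|^2$. Then

$$
k\,\overline{\mathrm{err}}_k=\frac{3\pi}{2\alpha}\,k\sigma_k+o(1),\qquad k^3\,\overline{\mathrm{res}}_k^{\,2}=\frac{\phi_k}{2\nu\alpha^2\beta^2}+o(1)=\frac{27}{32}\gamma(\alpha)^2\phi_k+o(1).
$$

It therefore suffices to place the limit points of $k\sigma_k$ in $[\sqrt2,2]$, and to compare $\phi_k$ with $32/27$.

### 4.3 The Error

**Upper bound.** By (18), $\sigma_{k+1}^2\le\sigma_k^2-\sigma_k^3+o(k^{-3})$. So $y_k=k^2\sigma_k^2$ satisfies

$$
k(y_{k+1}-y_k)\le2y_k-y_k^{3/2}+o(1).
$$

The function $2y-y^{3/2}$ is negative for $y>4$, and $\sum1/k=\infty$. Hence $\limsup k\sigma_k\le2$.

**A first lower bound.** We have $\sigma_k\ge1/(Ck)$.

*Proof.* As in [17], we compare with the best estimator based on the products seen so far. Let $\mathcal K_k$ be the span of $\zeta-\mathcal R|\zeta|$ and the variables $\mathcal R|Z^j|$, $j<k$. By (16), it contains $Z^0,\dots,Z^k$. Let $p_k$ be the distance from $\zeta$ to $\mathcal K_k$, so that $\sigma_k\ge\beta p_k$ and $p_0^2=1/2$.

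Let $q_k$ be the distance from $|\zeta|$ to the span of $|Z^0|,\dots,|Z^k|$. Since $\mathcal R$ is an isometry whose range is orthogonal to $\zeta$,

$$
p_{k+1}^2=\min_\lambda\big((1-\lambda)^2+\lambda^2q_k^2\big)=\frac{q_k^2}{1+q_k^2}.
$$

Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\mathcal K_k$. Its correlation with $\zeta$ is $1-p_k^2$, and

$$
q_k^2\ge\mathbf E\,\mathrm{Var}\big(|\zeta|\,\big|\,\mathcal K_k\big)=\tfrac12\mathbf E(|\zeta|-|\zeta'|)^2=p_k^2-2\,\mathbf E(\zeta\zeta')_- .
$$

The right side is a positive continuous function of $p_k\in(0,1]$, and equals $p_k^2-O(p_k^3)$ by (17). Hence $1/p_{k+1}\le1+1/q_k\le1/p_k+C$, which proves the claim. ∎

**Block averages.** Take a large $K$, let $\ell=\lceil K^{3/4}\rceil$, and consider the window $K\le k\le K^{5/4}$. There $\ell=o(k)$ and $k=o(\ell^2)$. With averages taken over $i,j\in\{k,\dots,k+\ell-1\}$, define

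$$
S_k=\operatorname{avg}\sigma_i^2,\qquad M_k=\operatorname{avg}D_{ij},\qquad V_k=\operatorname{avg}\|\Delta^i\|^2 .
$$

By (18), $\sigma_i^2=S_k+o(k^{-2})$ within a block. The increments $\Delta^i$ telescope, so

$$
\operatorname{avg}\|\Delta^i-\Delta^j\|^2=2V_k-2\ell^{-2}\|w^{k+\ell}-w^k\|^2=2V_k+o(k^{-3}).
$$

Averaging (18), and using Jensen's inequality for $M_k$, we obtain

$$
S_{k+1}-S_k=-S_k^{3/2}-\nu V_k+o(k^{-3}),\tag{19}
$$

$$
M_{k+1}-M_k\le-M_k^{3/2}-2\nu V_k+o(k^{-3}).\tag{20}
$$

**Lower bound.** Let $\bar S_k=k^2S_k$ and $P_k=k^2(S_k-M_k/2)=k^2\|\operatorname{avg}w^i\|^2$. Then $0\le P_k\le\bar S_k$, and $\bar S_k\in[1/C,C]$ by the bounds above. Subtracting half of (20) from (19) eliminates $V_k$:

$$
k(P_{k+1}-P_k)\ge2P_k+\sqrt2\,(\bar S_k-P_k)^{3/2}-\bar S_k^{3/2}+o(1).
$$

The main term on the right is positive when $P_k=0$. Its minimum over all $\bar S_k\ge P_k$ is attained at $\bar S_k=2P_k$ and equals $2P_k-\sqrt2P_k^{3/2}$, which is positive for $0<P_k<2$. By compactness, for each $\epsilon>0$ the main term is bounded away from zero while $P_k\le2-\epsilon$.

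The sum of $1/k$ over the window tends to infinity, and the increments of $P_k$ tend to zero. So $P_k\ge2-o(1)$ at the end of the window. Every large $k$ ends such a window, and $k^2\sigma_k^2\ge P_k$. Thus

$$
\liminf_{k\to\infty}k^2\sigma_k^2\ge2,\tag{21}
$$

which completes the proof of (2).

### 4.4 The Residual

The constant comes from the fact that $2y-y^{3/2}$ has maximum value $32/27$, attained at $y=16/9$.

**Upper bound.** Let $\bar M_k=k^2M_k$. Since $V_k\ge\|\Delta^{k+\ell}\|^2$, (20) gives

$$
k(\bar M_{k+1}-\bar M_k)\le2\bar M_k-\bar M_k^{3/2}-\phi_{k+\ell}+o(1)\le\tfrac{32}{27}-\phi_{k+\ell}+o(1).
$$

Divide by $k$ and sum over the window. As $\bar M_k$ and $\phi_k$ are bounded, the mean of $\phi_k$ over the window, with weights $1/k$, is at most $32/27+o(1)$. Joining consecutive windows proves the first inequality in (3).

**Lower bound.** Suppose, for a contradiction, that $\phi_k\le32/27-2\epsilon$ for some $\epsilon>0$ and all large $k$. We compare $D_{jk}$ with an explicit barrier.

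First we put (18) in monotone form. We have

$$
2\langle\Delta^j,\Delta^k\rangle=D_{j+1,k}+D_{j,k+1}-D_{jk}-D_{j+1,k+1}
$$

and $1+\nu=1/\theta$. Define $F_{jk}$ by

$$
D_{j,k+1}=(1-\theta)D_{jk}+F_{jk}.\tag{22}
$$

Expand $\|\Delta^j-\Delta^k\|^2$ in (18) and use $\|\Delta^k\|\le\|\Delta^j\|$. For large $j$ and all $k\ge j$, this gives

$$
F_{j+1,k}\ge(1-\theta)F_{jk}+\theta^2D_{jk}-\theta D_{jk}^{3/2}-\theta\big(\tfrac{32}{27}-\epsilon\big)j^{-3}.\tag{23}
$$

The right sides of (22) and (23) are increasing in $F_{jk}$, and also in $D_{jk}$ while it is small.

**The barrier.** The function $U(x)=1-(1+x^2/24)^{-8}$ satisfies

$$
U''+\tfrac x2U'\ge\tfrac23(1-U)^2\ge\tfrac23\big(1-3U+2U^{3/2}\big).\tag{24}
$$

*Proof.* With $y=\sqrt U$, the second inequality reads $(1-y)^2(1+y)^2\ge(1-y)^2(1+2y)$.

For the first, let $v=x^2/(24+x^2)$. Then $1-U=(1-v)^8$, and differentiation gives

$$
U''+\tfrac x2U'=\tfrac23(1-U)(1-7v+18v^2).
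$$

So we need $1-7v+18v^2\ge(1-v)^8$. For $v\ge1/7$, the left side is at least $23/72>(6/7)^8$. For $v\le1/7$, we use $(1-v)^8\le1-8v+28v^2-56v^3+70v^4$. The difference of the two sides is then at least $v(1-10v+46v^2)\ge0$. ∎

Let $\Phi(T,t)=\frac{16}9T^{-2}U(t/\sqrt{\nu T})$. By (24),

$$
\Phi_T-\nu\Phi_{tt}+\Phi^{3/2}+\tfrac{32}{27}T^{-3}\le0 .
$$

For an integer $t_0\ge1$, set $\underline D_{jk}=\Phi(j,k-j-t_0)$, and define $\underline F_{jk}$ from it by (22). Taylor expansion gives, uniformly in $k$ and $t_0$,

$$
\underline F_{jk}=\theta\underline D_{jk}+O(j^{-5/2}),\qquad
\underline F_{j+1,k}-(1-\theta)\underline F_{jk}-\theta^2\underline D_{jk}=\theta(\Phi_T-\nu\Phi_{tt})+O(j^{-7/2}).
$$

So for large $j$, the barrier satisfies (23) with the inequality reversed.

**Comparison.** By (21), we can choose $j_0$, as large as needed, with $j_0^2\sigma_{j_0}^2\ge1.9>16/9$. As $k\to\infty$, we have $D_{j_0k}\to\sigma_{j_0}^2$ and $F_{j_0k}\to\theta\sigma_{j_0}^2$. So for $t_0$ large enough, the inequalities

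$$
D_{jk}\ge\underline D_{jk},\qquad F_{jk}\ge\underline F_{jk}\qquad(k\ge j+t_0)\tag{25}
$$

hold at $j=j_0$.

Suppose they hold at $j$. Then (23) gives the second one at $j+1$. The first holds at $(j+1,\,j+1+t_0)$, where the barrier vanishes, and (22) extends it to larger $k$. Hence (25) holds for all $j\ge j_0$.

On the other hand, $D_{jk}\le(k-j)^2\|\Delta^j\|^2$. Fix $x>0$, take $k-j=\lceil x\sqrt{\nu j}\rceil$, and let $j\to\infty$. Then (25) gives

$$
\liminf_{j\to\infty}\phi_j\ge\frac{32}{9}\,\frac{U(x)}{x^2}.
$$

The right side tends to $32/27$ as $x\to0$, contradicting our assumption. This proves the second inequality in (3), and Theorem 2. ∎

## 5 Conclusions

On large random linear programs, unmodified SCS has error $O(1/k)$ and residual $O(k^{-3/2})$, for every ratio of constraints to variables and every relaxation parameter. The improvement over the worst case comes from the projection onto the cone, which keeps removing error while the active set is still changing. When $m=2n$ and $\rho=0$, both exponents are sharp, and the constant that governs the residual is minimized at $\alpha=3/2$.

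Our lower bound on the residual holds along a subsequence, and we have not excluded oscillation of $k^{3/2}\,\overline{\mathrm{res}}_k$. So we have not proved that $\alpha=3/2$ beats every other value at all large $k$. That would follow if this sequence converges for each $\alpha$. Lower bounds for other ratios and for $\rho>0$, and the range $k>n^{1/9}$, are also left open here.

## Appendix: Gaussian Decomposition

We prove properties (a)–(d) of Sect. 3.2.

**The subspaces.** The matrix $M=W+Q$ has singular values in $[1/C,C]$. Truncating

$$
M^{-1}=C^{-2}\sum_{i\ge0}(I-C^{-2}M^TM)^iM^T
$$

after $O(\log n)$ terms leaves an error of at most $n^{-2}$.

Consider a procedure that knows $x^\star$ and $z^\star$, and uses $A$ only through products with $A$ and $A^T$. It computes $b$ and $c$, and runs (1) with the truncated inverse for $\lfloor n^{1/9}\rfloor+1$ steps. At each step it also multiplies its version of $\xi$ by $A$, and its versions of $\eta$, $(0,A_B\xi)$ and $s^\star$ by $A^T$. By nonexpansivity, these versions are within $O(1/n)$ of the true vectors.

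We orthonormalize the queries of each type as they are made, and replace redundant ones by new directions. After adding dummy queries, the procedure multiplies $A$ by orthonormal vectors $x_1,\dots,x_t$, and $A^T$ by orthonormal vectors $y_1,\dots,y_t$, in a fixed interleaved order. Here $t\le n^{1/8}$ for large $n$. Let $\mathcal X$ and $\mathcal Y$ be the spans of the two families. This gives (a).

**The matrices.** When $x_j$ is queried, let $P$ be the projection onto the span of the earlier $y_i$. Given the past, $(I-P)Ax_j$ has law $\mathcal N(0,(I-P)/n)$. Set

$$
g_j=(I-P)Ax_j+P\tilde g_j,
$$

where $\tilde g_j\sim\mathcal N(0,I_m/n)$ is drawn independently. Define $g_i'\in\mathbb R^n$ from $A^Ty_i$ in the same way. Each of these vectors is $\mathcal N(0,I/n)$ given the past. So they are independent of each other and of $(x^\star,z^\star)$. Let

$$
G=\sum_jg_jx_j^T,\qquad H=\sum_ig_i'y_i^T .
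$$

If $y_i$ precedes $x_j$, then $y_i^TAx_j=x_j^Tg_i'$. It follows that

$$
(G+H^T-A)x_j=\sum_{y_i\text{ before }x_j}(y_i^Tg_j)\,y_i+\sum_{y_i\text{ after }x_j}(x_j^Tg_i')\,y_i .
$$

Each coefficient is $\mathcal N(0,1/n)$, because the unit vector in it is determined before the Gaussian vector. The restriction of $G+H^T-A$ to $\mathcal X$ therefore has expected squared Frobenius norm $t^2/n=o(h^2)$. Markov's inequality, and the same argument for $A^T$, give (b).

The matrices $[g_1\cdots g_t]$ and $[g_1'\cdots g_t']$ have independent Gaussian entries. The Gram matrices of their row blocks, and their products with independent bounded vectors, deviate from their means by $O(\sqrt{t/n})=o(h)$ with high probability [19, Ch. 4]. This gives (c).

**The cubic estimate.** Write $x=\sum_ja_jx_j$, so that $Gx=\sum_ja_jg_j$ and $\|x\|=\|a\|$. For a fixed bounded $a\in\mathbb R^t$, the quantity $\psi_I^{1/2}$ is a $C_\lambda n^{-1/2}$-Lipschitz function of standard Gaussian variables. By Gaussian concentration [19, Ch. 5], it differs from $(\mathbf E\psi_I)^{1/2}$ by more than $h$ with probability at most $2\exp(-n^{1/3}/C_\lambda)$.

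An $h$-net of a bounded ball in $\mathbb R^t$ has $\exp(O(t\log n))$ points, and $\psi_I^{1/2}$ is $C$-Lipschitz in $a$ by (c). So with high probability, uniformly in bounded $a$, $\psi_I$ is within $C_\lambda h$ of

$$
\frac{|I|}{n}\,\mathbf E\Big(\|a\|\,g-\lambda\sqrt{n/m}\,|g'|\Big)_+^2,
$$

where $g,g'$ are independent standard Gaussians. The density of $|g'|$ is at most one, so this is at most $C\|a\|^3/\lambda$. Restricting to the event $\{g\ge1,\ \lambda|g'|\le\|a\|/2\}$ shows that it is at least $\|a\|^3/C_\lambda$. This gives (d). ∎
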